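\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{{\bf (End of Proof)}}

\title{Asymptotic Accuracy of Bayes Estimation\\
for Latent Variables without Realizability:\\
An Expansion on Three Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
Hierarchical models are used to estimate latent variables such as cluster labels.
If the model contains the true distribution, the Kullback-Leibler error of the Bayes estimation
consists of terms of orders $\ln n/n$ and $\ln\ln n/n$, as Yamazaki showed for singular models.
This paper drops the assumption that the true distribution is realizable.
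We prove that the error has the form
\[
D_\infty+\frac{P_1(n)+P_2(\ln n)+P_3(\ln\ln n)}{n}+O\Big(\frac1n\Big),
\]
where each $P_i(s)$ is a finite sum of terms $cs^a(\ln s)^k$ with rational $a$,
and we express each $P_i$ by Gaussian averages.
The result holds in every analytic discrete model, for every true distribution at finite divergence from it.
It also holds in analytic models of continuous data that are realizable,
have finite-dimensional sufficient statistics, or have finitely many optimal parameters.
The proof determines the free energy up to a bounded remainder
without assuming relatively finite variance.
All three scales are needed.
In particular, every rational power $a\in(0,1)$ of $\ln n$, and of $\ln\ln n$,
occurs in a model with two parameters.
\end{abstract}

\section{Introduction}
A hierarchical model describes data through observable and latent variables,
and unsupervised learning is largely the estimation of the latter.
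Their true values are never seen, so the accuracy of this estimation
has to be found by theoretical analysis.

Yamazaki measured the accuracy by a Kullback-Leibler divergence $D(n)$ between the true and the estimated
distributions of $n$ labels. In regular models it has the order $1/n$ \cite{Y14}.
In singular models, such as those with redundant labels, the main theorem of \cite{Y16} gives
\begin{align}
D(n)=(\lambda_{XY}-\lambda_X)\frac{\ln n}{n}-(m_{XY}-m_X)\frac{\ln\ln n}{n}
+o\Big(\frac{\ln\ln n}{n}\Big),\label{eq:Y}
\end{align}
where the coefficients come from the poles of two zeta functions.
The proof writes $nD(n)$ as a difference of two free energies
and applies Watanabe's theory \cite{W01,W09} to each.
Multidimensional latent variables were treated in \cite{Y15},
and the exponents of redundant mixtures have been studied in \cite{RM,SW}.
These results concern the \emph{realizable} case, in which the model contains the true distribution.
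The opposite case is mentioned as important in \cite{Y16}, but is not analyzed there.

The obstacle lies in the free energy.
Its usual form remains valid if the variance of the log likelihood ratio is bounded by a multiple of its mean.
This is the condition of relatively finite variance, or renormalizability \cite{W10,W18}.
Watanabe gave a one-parameter example that violates the condition and has a learning curve of order $n^{-2/3}$,
and he left the general case as a problem \cite{W10}.
The work closest to ours is that of Nagayasu and Watanabe \cite{NW}.
They expanded the free energy up to a bounded remainder when there are finitely many optimal distributions,
each of which satisfies the condition locally.
Table \ref{tab:cases} summarizes the situation.

\begin{table}[t]
\centering
\caption{Expansions according to the target and the true distribution.
RFV stands for relatively finite variance near each optimal distribution.}
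\label{tab:cases}
\begin{tabular}{|c|c|c|c|}
\hline
Target & Realizable & Unrealizable, RFV & Without RFV\\
\hline
Free energy & \cite{W01,W09} & \cite{W10,W18,NW} & Theorem \ref{th:F}\\
\hline
Latent-variable error & \cite{Y14,Y16} & the same, with Eq.~\ref{eq:DFF} & Theorem \ref{th:main}\\
\hline
\end{tabular}
\end{table}

This paper makes the following contributions:
\begin{enumerate}
\item The error function is determined up to $O(1/n)$ without realizability (Theorem \ref{th:main}).
Eq.~\ref{eq:Y} is a special case.
\item The free energy is determined up to a remainder that is bounded in mean,
without relatively finite variance (Theorem \ref{th:F}).
In discrete models, the optimal parameter set may be arbitrarily singular and may carry a continuum of distributions.
\item In a Gaussian mixture, we obtain the whole expansion at a phase transition point.
The coefficient of $\ln n/n$ is not the one given by the zeta functions (Theorem \ref{th:mix}).
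\item Fractional powers of $\ln n$ and of $\ln\ln n$ do occur (Theorem \ref{th:slow}),
and we give a necessary and sufficient condition for the absence of such terms (Corollary \ref{cor:crit}).
\end{enumerate}
By the last result, the form of Eq.~\ref{eq:Y} can fail even when $D(n)$ has the order $\ln n/n$.
For continuous data we need a structural condition, whose limits are explained in Section \ref{sec:disc}.

Section \ref{sec:model} introduces the unrealizable case and reviews the free energy.
Section \ref{sec:error} defines the error function, and Section \ref{sec:main} states the results.
Sections \ref{sec:disc} and \ref{sec:conc} contain a discussion and conclusions.
All proofs are in the appendices.

\section{The Unrealizable Case and the Free Energy}
\label{sec:model}
This section fixes the notation and recalls the known asymptotic forms.

\subsection{Hierarchical Models and Optimal Parameters}
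The learning model is $p(x|w)=\sum_{y=1}^Kp(x,y|w)$, with a parameter $w\in W\subset R^d$
and a prior density $\varphi(w)$.
The pairs $(x_i,y_i)$ are drawn independently from $q(x,y)$, which uses $K^*\le K$ labels.
Only $X^n=(x_1,\dots,x_n)$ is observed, and $Y^n=(y_1,\dots,y_n)$ is to be estimated.
We do not assume that $q$ belongs to the model.

The incomplete and the complete data are treated in the same way.
Let $\omega$ stand for either $x$ or $(x,y)$.
A subscript $X$ or $XY$ is attached to a symbol when the choice matters. Define
\begin{align*}
f(\omega,w)&=\ln\frac{q(\omega)}{p(\omega|w)}, & H(w)&=E[f(\omega,w)], & H^0&=\min_{w\in W}H(w),\\
\Delta(w)&=H(w)-H^0, & W^0&=\{w\in W:\Delta(w)=0\}.
\end{align*}
We call $W^0$ the optimal parameter set. The realizable case is $H^0=0$.

\subsection{Known Forms of the Free Energy}
The normalized free energy and its average are
\[
F_n=-\ln\int_W\exp\Big\{-\sum_{i=1}^nf(\omega_i,w)\Big\}\varphi(w)dw,\qquad F(n)=E[F_n].
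\]
We write $g\asymp h$ when $ch\le g\le Ch$ for positive constants $c$ and $C$.
Let $-\lambda$ be the largest pole of the zeta function $\int\Delta(w)^z\varphi(w)dw$, and let $m$ be its order.
Equivalently, the prior mass of $\{\Delta\le1/n\}$ is $\asymp n^{-\lambda}(\ln n)^{m-1}$ \cite[Chapter 7]{W09}.
Under relatively finite variance,
\[
F(n)=nH^0+\lambda\ln n-(m-1)\ln\ln n+O(1).
\]
In the setting of \cite{NW}, a term $-c\sqrt n$ is added,
and $\lambda$ and $m$ are replaced by averages over the optimal distributions.

\section{The Latent-Variable Estimation and its Error Function}
\label{sec:error}
We use the definitions of \cite{Y14,Y16}. Put
\[
Z(X^n,Y^n)=\int\prod_{i=1}^np(x_i,y_i|w)\varphi(w)dw,\qquad Z(X^n)=\sum_{Y^n}Z(X^n,Y^n).
\]
The Bayes estimate is $p(Y^n|X^n)=Z(X^n,Y^n)/Z(X^n)$, and its error is
\[
D(n)=\frac1nE\Big[\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)}\Big].
\]
Substituting $q(Y^n|X^n)=q(X^n,Y^n)/q(X^n)$ gives Yamazaki's identity
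\begin{align}
nD(n)=F_{XY}(n)-F_X(n),\label{eq:DFF}
\end{align}
which does not use realizability. We write $D_\infty=H^0_{XY}-H^0_X$.

\section{Asymptotic Analysis of the Error Function}
\label{sec:main}
We first state the conditions and define the quantities that replace the poles of the zeta functions.
The main theorem and two applications follow.

\subsection{Conditions on the Model and the Prior}
Throughout, ``subanalytic'' means globally subanalytic.
This class contains the semialgebraic sets and functions, and the restrictions of analytic functions to compact boxes.
The properties that we use are listed in Appendix B.
\begin{description}
\item[(B1)] $W$ is compact and subanalytic, and is the closure of its interior.
Almost everywhere on $W$, $\varphi\asymp\prod_k\pi_k^{\eta_k}$
for finitely many positive subanalytic functions $\pi_k$, not necessarily continuous, and real numbers $\eta_k$.
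\item[(B2)] $p(\omega|w)$ is continuous in $w$, $H$ is finite somewhere,
and $\sup_W\max(-f,0)\in L^2(q)$.
For almost all $\omega$, $f(\omega,\cdot)$ extends holomorphically to a fixed complex neighborhood $U$ of $W^0$,
and $\sup_U|f|\in L^4(q)$.
\end{description}
The conditions (A1) and (A2) of \cite{Y16} stand for the Fundamental Conditions I and II of \cite{W09}.
Condition (B2) is a local version of the first, with fourth moments.
Condition (B1) extends the second, and admits Dirichlet priors with any positive hyperparameters.

By Fatou's lemma, $H$ is lower semicontinuous.
So $W^0$ is nonempty and compact, and by (B2) it is subanalytic.
It therefore has finitely many connected components $W^0_\alpha$. We fix a point $w_\alpha$ in each.
\begin{description}
\item[(B3)] For each $\alpha$, one of the following holds, with a constant $C$, on a neighborhood of $W^0_\alpha$ in $W$:
\begin{enumerate}
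\item[(a)] $E[\{f(\omega,w)-f(\omega,w_\alpha)\}^2]\le C\Delta(w)$;
\item[(b)] the $L^2(q)$ distance from $f(\cdot,w)$ to a fixed finite-dimensional space
$\mathcal T_\alpha\subset L^4(q)$ is at most $C\Delta(w)$.
\end{enumerate}
\end{description}
Type (a) is relatively finite variance. Type (b) provides the new cases, and it is often automatic.

\begin{lemma}
\label{lem:cond}
Under (B1) and (B2), the condition (B3) holds in each of the following cases:
(i) $H^0=0$; (ii) $W^0$ is finite;
(iii) the functions $f(\cdot,w)$, for $w$ near $W^0$, span a finite-dimensional space, as in a curved exponential family.

Moreover, suppose that (B1) holds, $\omega$ takes finitely many values, $p(\omega|w)$ is analytic near $W$,
and $H$ is finite somewhere. Then both (B2) and (B3) hold.
\end{lemma}
The proof is in Appendix B.

\subsection{Exponents that Depend on the Data}
Fix a small $\epsilon>0$, and let $\Omega_\alpha$ be the closure of
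$\{w\in\operatorname{int}W:\dist(w,W^0_\alpha)<\epsilon\}$.
These sets are disjoint and lie in $U$, and (B3) holds on them. Let $\Omega$ be their union.
We assign one of the types (a) and (b) to each $\alpha$.

Collect the functions $f(\cdot,w_\alpha)$ for type (a) and the elements of $\mathcal T_\alpha$ for type (b),
and subtract their means.
Let $T=(T_1,\dots,T_N)$ be an orthonormal basis of their span in $L^2(q)$; the case $N=0$ is allowed.
Define $\theta:\Omega\to R^N$ by
\[
\theta(w)=\begin{cases}
-E[T(\omega)f(\omega,w_\alpha)] & w\in\Omega_\alpha\text{ of type (a)},\\
-E[T(\omega)f(\omega,w)] & w\in\Omega_\alpha\text{ of type (b)}.
\end{cases}
\]
The data will enter through $\xi_n=n^{-1/2}\sum_{i=1}^nT(\omega_i)$.
Let $\xi$ be a standard Gaussian vector in $R^N$. For $z\in R^N$ and $t,r>0$, put
\begin{align*}
M(z)&=\max_{w\in\Omega}\{z\cdot\theta(w)-\Delta(w)\},\\
G(z,w)&=M(z)-z\cdot\theta(w)+\Delta(w),\\
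V(t,z,r)&=\int_{\{w\in\Omega:\ G(tz,w)\le rt^2\}}\varphi(w)dw.
\end{align*}
The function $\sqrt n\,\xi_n\cdot\theta-n\Delta$ serves as an approximate log likelihood.
Then $V(n^{-1/2},\xi_n,r)$ is the prior mass of the set on which this function is within $r$ of its maximum.

\begin{lemma}
\label{lem:exp}
For every $z$ and $r>0$, there are a number $\lambda(z,r)\ge0$ and an integer $m(z,r)\ge1$ such that
\[
V(n^{-1/2},z,r)\asymp n^{-\lambda(z,r)}(\ln n)^{m(z,r)-1}\qquad(n\to\infty),
\]
with constants depending on $(z,r)$.
The pair $(\lambda,m)$ takes finitely many values, each on a subanalytic set.
It is unchanged by $(z,r)\mapsto(az,a^2r)$ for $a>0$.
\end{lemma}
The proof is in Appendix B.

Since $V$ is nondecreasing in $r$, the exponent $\lambda(z,r)$ is nonincreasing in $r$,
and $m(z,r)$ is nondecreasing on every interval where $\lambda(z,r)$ is constant.
Let $\lambda_*(z)$ and $m_*(z)$ be their values for large $r$, and define
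\begin{align*}
r_*(z)&=\inf\{r>0:\lambda(z,r)=\lambda_*(z)\},\\
A(z)&=\inf_{r>0}\{r+\lambda(z,r)\},\\
B(z)&=\inf_{r>r_*(z)}\{r-r_*(z)-m(z,r)+1\}.
\end{align*}
Finally, let $\bar\lambda=E[\lambda_*(\xi)]$ and $\bar m=E[m_*(\xi)]$.
For a function $g$ on $R^N$, write
\[
\av g(s)=s\,E\big[g(\xi/\sqrt s)\big].
\]

\subsection{Expansion of the Error Function}
The main theorem applies this one average at three different scales.
\begin{theorem}
\label{th:main}
Assume (B1), and assume (B2) and (B3) for both the incomplete and the complete data. Then
\[
D(n)=D_\infty+\frac{P_1(n)+P_2(\ln n)+P_3(\ln\ln n)}{n}+O\Big(\frac1n\Big).
\]
Each $P_i(s)$ is a finite sum of terms $cs^a(\ln s)^k$,
with real $c$, rational $a\in[0,1]$ and integer $k\ge0$. Up to terms that are bounded as $s\to\infty$,
\[
P_1=\av{M_X}-\av{M_{XY}},\quad P_2=\av{A_{XY}}-\av{A_X},\quad P_3=\av{B_{XY}}-\av{B_X}.
\]
Moreover, $P_1(s)=O(\sqrt s)$, and for some $\delta>0$,
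\begin{align*}
P_2(s)&=(\bar\lambda_{XY}-\bar\lambda_X)s+O(s^{1-\delta}),\\
P_3(s)&=-(\bar m_{XY}-\bar m_X)s+O(s^{1-\delta}).
\end{align*}
\end{theorem}
It rests on the following expansion, which also describes the free energy as a random variable.
\begin{theorem}
\label{th:F}
Assume (B1)--(B3). Let $n\ge3$, $L=\ln n$ and $\ell=\ln\ln n$. Then
\[
F_n=nH^0-nM\Big(\frac{\xi_n}{\sqrt n}\Big)+LA\Big(\frac{\xi_n}{\sqrt L}\Big)
+\ell B\Big(\frac{\xi_n}{\sqrt\ell}\Big)+R_n,\qquad\sup_nE|R_n|<\infty,
\]
and
\[
F(n)=nH^0-\av M(n)+\av A(\ln n)+\av B(\ln\ln n)+O(1).
\]
\end{theorem}
Both theorems are proved in Appendix A.

In the realizable case, all components have type (a) and $f(\cdot,w_\alpha)=0$.
Hence $\theta=0$, $M=0$ and $G=\Delta$.
The exponents are then the constants given by the zeta function, so $A=\lambda$ and $B=1-m$.
Theorem \ref{th:main} reduces to Eq.~\ref{eq:Y}, with the remainder $O(1/n)$.
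More generally, if all components have type (a), then $M$ is a maximum of finitely many linear functions,
and we are in the setting of \cite{NW}.

Combining Theorem \ref{th:main} with Lemma \ref{lem:cond} settles the discrete case.
\begin{corollary}
Let $x$ take finitely many values, let $p(x,y|w)$ be analytic near $W$, and assume (B1).
The expansion in Theorem \ref{th:main} holds for every $q(x,y)$ such that $H_{XY}$ is finite somewhere.
\end{corollary}
This covers binomial mixtures, latent class models and discrete Bayesian networks with hidden nodes,
with any number of labels and any Dirichlet priors.

\subsection{Asymptotic Error in a Gaussian Mixture}
Let $\phi$ be the standard normal density, and fix $b>1$.
Consider two clusters with a known separation and an unknown center:
\[
p(x,1|w)=\tfrac12\phi(x-w-b),\qquad p(x,2|w)=\tfrac12\phi(x-w+b).
\]
The prior is uniform on $[-2b,2b]$.
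The true distribution has one cluster: $y=1$, and $x$ is normal with mean $0$ and variance $\sigma^2$.
Let $\sigma_c$ be the unique value of $\sigma$ at which $b^2E[\cosh^{-2}(bx)]=1$.

\begin{theorem}
\label{th:mix}
If $\sigma=\sigma_c$, then
\[
D(n)=D_\infty+\frac{3\Gamma(7/6)}{4\sqrt\pi}\Big(\frac{J^2}{\kappa}\Big)^{1/3}\frac1{n^{2/3}}
+\frac16\frac{\ln n}{n}+O\Big(\frac1n\Big),
\]
where $J=E[(x-b\tanh bx)^2]>0$ and $\kappa=H_X^{(4)}(0)/24>0$.
If $\sigma>\sigma_c$, then $D(n)=D_\infty+O(1/n)$.
If $\sigma<\sigma_c$, then $D(n)=D_\infty+cn^{-1/2}+O(1/n)$ with $c>0$.
\end{theorem}
The proof is in Appendix C.

The two noncritical phases also follow from \cite{W18,NW},
and the power $n^{-2/3}$ arises in the same way as in the example of \cite{W10}.
What the theorem adds is the rest of the expansion.
At $\sigma_c$, the zeta functions of $\Delta_{XY}$ and $\Delta_X$ give $\lambda_{XY}-\lambda_X=1/2-1/4=1/4$.
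The actual coefficient is $1/2-1/3=1/6$.

\subsection{Fractional Powers of the Logarithms}
One might expect $P_2$ and $P_3$ to be always linear. They are not.
\begin{theorem}
\label{th:slow}
Let $a\in(0,1)$ be rational, and let $s_n$ be either $\ln n$ or $\ln\ln n$.
There are an analytic model with five observable values, $d=2$, $K=2$ and a uniform prior,
and a true distribution with $K^*=1$, such that
\[
nD(n)=c_1s_n-(c_2+o(1))s_n^a,\qquad c_1,c_2>0.
\]
The same holds with $\ln s_n$ in place of $s_n^a$. One of these models has
\begin{align}
D(n)=\frac18\frac{\ln n}{n}-\frac1{16\sqrt{2\pi}}\frac{\sqrt{\ln n}}{n}+O\Big(\frac1n\Big).\label{eq:sqrt}
\end{align}
\end{theorem}
The proof is in Appendix C.

\section{Discussion}
\label{sec:disc}
\subsection{Origin of the Slow Terms}
The part of the parameter space with the highest likelihood need not be the part with the most prior mass.
Define
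\[
r_{**}(z)=\inf\{r>0:\lambda(z,r)=\lambda_*(z),\ m(z,r)=m_*(z)\}.
\]
This is the loss of log likelihood at which the prior mass reaches its largest order.
For a fixed $z$, it adds only a constant to the free energy.
Its average, however, may be infinite, and this is the only source of nonlinear terms at the two logarithmic scales.
\begin{corollary}
\label{cor:crit}
Under (B1)--(B3),
\[
F(n)=nH^0-\av M(n)+\bar\lambda\ln n-(\bar m-1)\ln\ln n+O(1)
\]
holds if and only if $E[r_{**}(\xi)]<\infty$.
\end{corollary}
The proof is in Appendix A.

The marginal likelihood of a discrete model is often expanded with the empirical frequencies held fixed \cite{RG,Lin}.
Such an expansion does not detect the slow terms, and neither does one with $\xi_n$ held fixed.
This is why our proof requires an estimate that is uniform in the data.

\subsection{Range of the Conditions}
For continuous data, the analyticity in (B2) is a real restriction, as it is in \cite{Y16,W09}.
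Within (B1) and (B2), we leave one case open.
It is a component of $W^0$ of positive dimension, near which relatively finite variance fails
and the log likelihood has no finite-dimensional approximation of type (b).
Our proof uses a finite-dimensional vector $\xi_n$ and does not apply there.

\section{Conclusions}
\label{sec:conc}
We have determined the error of the Bayes latent-variable estimation up to $O(1/n)$
without assuming that the model contains the true distribution.
The poles of the zeta functions are replaced by exponents that depend on the fluctuation of the data
and on a likelihood level.
The expansion consists of three Gaussian averages, taken at the scales $n$, $\ln n$ and $\ln\ln n$.
In the realizable case, the first vanishes and the other two are linear.
In general, each of them can contain fractional powers.

\section*{Appendix A.}
This appendix derives Theorems \ref{th:main} and \ref{th:F} and Corollary \ref{cor:crit}
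from three lemmas, which are proved in Appendix B.
The letters $c$, $C$ and $\nu$ denote positive constants that may change from line to line, and $n\ge3$. Put
\[
I_n(z)=\int_\Omega e^{-nG(z/\sqrt n,w)}\varphi(w)dw,\qquad
\Psi_n(z)=LA(z/\sqrt L)+\ell B(z/\sqrt\ell).
\]
The invariance in Lemma \ref{lem:exp} gives
\begin{align}
LA(z/\sqrt L)&=\inf_{r>0}\{r+\lambda(z,r)L\},\label{eq:A}\\
\ell B(z/\sqrt\ell)&=\inf_{r>r_*(z)}\{r-r_*(z)-(m(z,r)-1)\ell\}.\label{eq:B}
\end{align}
The functions $A$ and $B$ are bounded and subanalytic.
The function $M$ is subanalytic and Lipschitz, and $M(0)=0$.

\begin{lemma}
\label{lem:red}
$\sup_nE\big|F_n-nH^0+nM(\xi_n/\sqrt n)+\ln I_n(\xi_n)\big|<\infty$.
\end{lemma}

\begin{lemma}
\label{lem:lap}
There are a function $\rho:R^N\to[2,\infty]$ and constants $c,C>0$ such that, for all $n$ and $z$:
\begin{enumerate}
\item[(i)] $|\ln I_n(z)|+|\Psi_n(z)|\le C\ln(n+|z|)$;
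\item[(ii)] $|\ln I_n(z)+\Psi_n(z)|\le C\ln\rho(z)$;
\item[(iii)] if $|z'-z|\le\rho(z)^{-C}$, then $\rho(z')\le2\rho(z)$ and $|\Psi_n(z')-\Psi_n(z)|\le1$;
\item[(iv)] $\Pr(\rho(\xi)>s)\le Cs^{-c}$ for $s\ge1$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:av}
Let $g$ be subanalytic on $R^N$, with $|g(z)|\le C(1+|z|)$.
Then $\av g(s)=P(s)+O(1)$ for $s\ge1$, where $P$ is a finite linear combination of functions
$s^a(\ln s)^k$ with rational $a\in[0,1]$ and integer $k\ge0$.
\end{lemma}

\subsection*{Proof of Theorem \ref{th:F}}
\pf
Bonis \cite[Theorem 1]{Bonis} proved the following.
For independent copies of a random vector with mean zero, identity covariance and a finite fourth moment,
the normalized sum is within $O(n^{-1/2})$ of the standard Gaussian in the Wasserstein distance of order two.
We can therefore realize $\xi_n$ and $\xi$ on one probability space so that $E|\xi_n-\xi|^2=O(1/n)$.

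With $C$ from Lemma \ref{lem:lap}, consider the event
\[
\mathcal E=\{|\xi_n-\xi|\le n^{-1/4}\le\rho(\xi)^{-C}\}.
\]
By Markov's inequality and (iv), its complement has probability $O(n^{-c})$ for some $c>0$. Let
\[
Q_n=|\ln I_n(\xi_n)+\Psi_n(\xi_n)|+|\Psi_n(\xi_n)-\Psi_n(\xi)|.
\]
On $\mathcal E$, (ii) and (iii) give $Q_n\le C\ln(2\rho(\xi))+1$, which has a finite mean by (iv).
By (i) and the Cauchy-Schwarz inequality, the complement contributes $O(n^{-c/2}\ln n)$ to $E[Q_n]$.
Thus $E[Q_n]=O(1)$, and Lemma \ref{lem:red} yields the first formula.

Since $M$ is Lipschitz,
\[
nE|M(\xi_n/\sqrt n)-M(\xi/\sqrt n)|\le C\sqrt n\,E|\xi_n-\xi|=O(1).
\]
Together with $E[Q_n]=O(1)$, this lets us replace $\xi_n$ by $\xi$ in the expectation of the first formula.
The result is the second formula.
\eop

\subsection*{Proof of Theorem \ref{th:main}}
\pf
Insert Theorem \ref{th:F} into Eq.~\ref{eq:DFF}, and apply Lemma \ref{lem:av} to $M$, $A$ and $B$.
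This proves the expansion.
The bound $|M(z)|\le C|z|$ gives $P_1(s)=O(\sqrt s)$.
By Eqs.~\ref{eq:A} and \ref{eq:B},
$A(z/\sqrt s)\to\lambda_*(z)$ and $B(z/\sqrt s)\to1-m_*(z)$ as $s\to\infty$.
Bounded convergence gives $\av A(s)/s\to\bar\lambda$ and $\av B(s)/s\to1-\bar m$.
Hence the only terms of $P_2$ and $P_3$ with $a=1$ are the stated linear ones.
The finitely many other terms have $a<1$.
\eop

\subsection*{Proof of Corollary \ref{cor:crit}}
\pf
By Eq.~\ref{eq:A}, $LA(z/\sqrt L)-\lambda_*(z)L$ is nonnegative and increases to $r_*(z)$ as $L\to\infty$.
By Eq.~\ref{eq:B}, $\ell B(z/\sqrt\ell)+(m_*(z)-1)\ell$ is nonnegative and increases to $r_{**}(z)-r_*(z)$.
Monotone convergence shows that
\[
\av A(L)+\av B(\ell)-\bar\lambda L+(\bar m-1)\ell\longrightarrow E[r_{**}(\xi)]\in[0,\infty].
\]
The claim now follows from Theorem \ref{th:F}.
\eop

\section*{Appendix B.}
This appendix proves the lemmas. We use four published results.
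\begin{description}
\item[(F1)] \cite{BM,DM}
Subanalytic sets are closed under Boolean operations, products and projections.
In particular, finite suprema and infima over subanalytic families are subanalytic.
Any finite collection of subanalytic sets and functions admits a cylindrical decomposition
into finitely many $C^1$ cells on which the functions are $C^1$.
A subanalytic function of one variable has convergent Puiseux expansions at $0+$ and at $\infty$.
\item[(F2)] (Preparation theorem \cite{Par,LR})
Let $a_1,\dots,a_k$ be positive subanalytic functions of $(u,v)\in R^j\times R$ with a common domain.
The domain has a finite subanalytic partition into graphs over $u$ and bands $\{v_1(u)<v<v_2(u)\}$,
where infinite ends are allowed, with the following property. On each band,
\[
a_i(u,v)\asymp\tilde a_i(u)|v-v_0(u)|^{\beta_i}\qquad(1\le i\le k).
\]
Here $\tilde a_i>0$ and $v_0$ are subanalytic, $\beta_i$ is rational, and $v\ne v_0(u)$ on the band.
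\item[(F3)] \cite{CLR,CM}
If $g(u,v)$ is subanalytic and integrable in the vector $v$ for each $u$,
then $\int g(u,v)dv$ is a finite sum of finite products of subanalytic functions
and logarithms of positive subanalytic functions.
\item[(F4)] (Uniformization and resolution \cite{Hir,BM})
A compact subanalytic set is the image of a compact analytic manifold under an analytic map.
If $h$ is analytic near the set, the map can be chosen so that the pullback of $h$ is,
in local coordinates at each point, either zero or a monomial times a nonvanishing function.
\end{description}
Property (F1) implies the following form of the {\L}ojasiewicz inequality.
\begin{description}
\item[(L)] Let $\rho\ge2$ be a subanalytic function with compact sublevel sets,
and let $a$ be a continuous subanalytic function on the same domain. Then $|a|\le\rho^\nu$ for some $\nu$.
\end{description}
Indeed, $s\mapsto\max_{\rho\le s}|a|$ is finite, monotone and subanalytic, so it grows at most like a power.

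\subsection*{Orders of Magnitude of Parametric Integrals}
The terms in (F3) can cancel one another, so (F3) does not give lower bounds.
We need a variant with positive terms, which we prove by the method of \cite{CLR}.

A \emph{term} is a finite product $\prod_ia_i^{\eta_i}\prod_k(1+|\ln b_k|)$,
where $a_i$ and $b_k$ are positive subanalytic functions and the $\eta_i$ are real.
A measurable function $g$ with values in $[0,\infty]$ is \emph{admissible}
if its domain has a finite subanalytic partition such that, on each part,
either $g=\infty$ or $g$ is $\asymp$ a finite, possibly empty, sum of terms.
Finite sums of admissible functions are admissible.
By (F1), a term in one variable $s$ is $\asymp s^\gamma|\ln s|^k$ near $0+$ and near $\infty$,
for some real $\gamma$ and integer $k\ge0$.

\begin{lemma}
\label{lem:int}
If $g(u,v)$ is admissible and vanishes for $v$ outside a bounded subset of $R^d$,
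then $\int g(u,v)dv$ is admissible.
\end{lemma}
\pf
By Tonelli's theorem, it is enough to treat $d=1$.
Apply (F2) on each part to all the $a_i$ and $b_k$.
Graphs contribute zero, and bands with $g=\infty$ contribute $\infty$.
It remains to integrate one term over a bounded band.

Substitute $e^s=|v-v_0(u)|$.
Up to constants and a factor that is a term in $u$, the integral becomes
\[
\int_{\ln l_1}^{\ln l_2}e^{\gamma s}h(s)ds,\qquad
h=\prod_kh_k,\quad h_k(s)=1+|\ln\tilde b_k(u)+\beta_ks|.
\]
Here $\gamma$ is a real constant, and $0\le l_1(u)<l_2(u)<\infty$ are subanalytic.
If $l_1=0$ and $\gamma\le0$, the integral is infinite. Otherwise, uniformly in $u$, it is
\[
\asymp\Big(1-\frac{l_1}{l_2}\Big)\times
\begin{cases}
l_2^\gamma\,h(\ln l_2) & \gamma>0,\\
l_1^\gamma\,h(\ln l_1) & \gamma<0,\\
\{1+\ln(l_2/l_1)\}\prod_k\{h_k(\ln l_1)+h_k(\ln l_2)\} & \gamma=0.
\end{cases}
\]
For $\gamma\ne0$, this follows from $h_k(s)\le Ch_k(s')(1+|s-s'|)$
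and $\min\{1,\ln(l_2/l_1)\}\asymp1-l_1/l_2$.

For $\gamma=0$, the length of the interval is $\asymp(1-l_1/l_2)\{1+\ln(l_2/l_1)\}$,
and the upper bound follows from the convexity of $h_k$.
For the lower bound, note that the absolute value of an affine function is less than $\delta$ times its maximum
on at most a fraction $2\delta/(1-\delta)$ of an interval.
With a small fixed $\delta$, all the $h_k$ are thus at least $\delta$ times their maxima on half of the interval.

In all three cases the result is a finite sum of terms.
\eop

\begin{lemma}
\label{lem:ball}
There is $\nu$ such that, for all $w\in\Omega$ and $0<s\le1/2$,
the prior mass of $\{w'\in\Omega:|w'-w|\le s\}$ is at least $s^\nu$.
\end{lemma}
\pf
Choose an open subanalytic set $\Omega'\subset\Omega$, dense in $\Omega$, on which all the $\pi_k$ are continuous.
Let $e(w)=\dist(w,R^d\setminus\Omega')$.
By (L) with $\rho=2+1/e$, we have $\varphi(w)\ge c\,e(w)^\nu$ almost everywhere on $\Omega'$.

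The function $s\mapsto\min_{w\in\Omega}\max_{|w'-w|\le s/2}e(w')$ is positive, monotone and subanalytic.
It is therefore at least $cs^\nu$.
So the set in the lemma contains a ball whose radius is at least a fixed power of $s$,
and on which $e$ is at least a fixed power of $s$.
Constant factors are absorbed in the exponent because $s\le1/2$.
\eop

\subsection*{Proof of Lemma \ref{lem:exp}}
\pf
For $t\le1$, the function $G(tz,\cdot)$ vanishes somewhere in $\Omega$ and has Lipschitz constant at most $C(1+|z|)$.
Lemma \ref{lem:ball} gives
\begin{align}
\Big\{\frac{t^2\min(r,1)}{C(1+|z|)}\Big\}^{\nu}\le V(t,z,r)\le1.\label{eq:crude}
\end{align}
By (B1) and Lemma \ref{lem:int}, $V$ is admissible.
On each part it is thus $\asymp$ a nonempty sum of terms.

Apply (F2) in the variable $t$ to the functions in these terms.
For each $(z,r)$, one band contains all small $t>0$.
Where the center $v_0$ of this band is nonzero, we restrict to $t<|v_0|/2$, so that $|t-v_0|\asymp|v_0|$.
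We obtain a finite subanalytic partition of the $(z,r)$ space.
On each part there is a subanalytic $\tau(z,r)>0$ such that, for $0<t<\tau$,
$V$ is uniformly $\asymp$ a finite sum of expressions
\begin{align}
t^\gamma\prod_i\tilde a_i(z,r)^{\eta_i}\prod_k\big(1+|\ln\tilde b_k(z,r)+\beta_k\ln t|\big).\label{eq:prep}
\end{align}
For $t=n^{-1/2}$, such an expression has the order $n^{-\gamma/2}(\ln n)^{\#\{k:\beta_k\ne0\}}$.
The largest of these orders defines $(\lambda,m)$, which is constant on the part.
We have $\lambda\ge0$ because $V\le1$.
The invariance follows from $V(t,az,a^2r)=V(at,z,r)$.
\eop

\subsection*{Proof of Lemma \ref{lem:lap}}
\pf
By Fubini's theorem and the monotonicity of $V$, for every $r'>0$,
\begin{align}
I_n(z)=\int_0^\infty e^{-r}V(n^{-1/2},z,r)dr\ \ge\ e^{-r'}V(n^{-1/2},z,r').\label{eq:layer}
\end{align}
Take $r'=1$ and use Eq.~\ref{eq:crude}. Since $I_n\le1$ and $A$ and $B$ are bounded, we obtain (i).

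\medskip\noindent\emph{Definition of $\rho$.}
Refine the partition in the previous proof to a $C^1$ cylindrical decomposition
on whose cells $\tau$, $\tilde a_i$ and $\tilde b_k$ are continuous.
Let $\Sigma\subset R^N$ be the complement of the union of the open cells in the $z$ space.
It is closed and subanalytic, and it has measure zero. Put
\[
\rho(z)=2+|z|+1/\dist(z,\Sigma).
\]
The last summand is $\infty$ on $\Sigma$, and it is $0$ if $\Sigma$ is empty.
Claims (ii) and (iii) are trivial on $\Sigma$, so we fix one of the finitely many open cells.

The decomposition over this cell is given by $C^1$ functions $0=r_0(z)<r_1(z)<\dots<r_J(z)$. Let $r_{J+1}=\infty$.
On the band $r_j<r<r_{j+1}$, the exponents have constant values $(\lambda_j,m_j)$. Put
\[
v_j=n^{-\lambda_j}(\ln n)^{m_j-1},\qquad
\rho(z,r)=\rho(z)+r+1/\min_j|r-r_j(z)|.
\]
The sublevel sets of $\rho(z)$ in the cell, and those of $\rho(z,r)$ in each band, are compact.
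By (L), there is $\nu_0$ such that
\begin{align}
r_J,\quad(r_{j+1}-r_j)^{-1},\quad|\nabla r_j|\ \le\ \rho(z)^{\nu_0},\label{eq:rj}
\end{align}
and such that $\tau^{-1}$, $\tilde a_i^{\pm1}$ and $\tilde b_k^{\pm1}$ are at most $\rho(z,r)^{\nu_0}$.

\medskip\noindent\emph{A uniform estimate of $V$.}
We claim that, on the $j$th band and for all $n\ge3$,
\begin{align}
\rho(z,r)^{-\nu}\le V(n^{-1/2},z,r)/v_j\le\rho(z,r)^{\nu}.\label{eq:unif}
\end{align}
If $n^{-1/2}<\tau$, this follows from Eq.~\ref{eq:prep} and the inequalities
\[
\frac{1+|s'|}{1+|s|}\le1+|s+s'|\le(1+|s|)(1+|s'|).
\]
Otherwise $n\le\rho(z,r)^{2\nu_0}$.
By Eq.~\ref{eq:crude} and $1/r\le\rho(z,r)$, both $V$ and $v_j$ then lie between fixed powers of $\rho(z,r)$.
So Eq.~\ref{eq:unif} holds in this case as well.

\medskip\noindent\emph{Integration over $r$.}
Let $\delta=\rho(z)^{-\nu_0}/4$, so that the $r_j$ are at least $4\delta$ apart.
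Taking $r'=r_j+\delta$ in Eq.~\ref{eq:layer} gives $I_n(z)\ge\rho(z)^{-C}e^{-r_j}v_j$ for each $j$.

Conversely, for each $r>0$ there is $r'\in[r,r+2\delta]$ at distance at least $\delta$ from all the $r_j$.
If $r'$ is in the $j$th band, then $r\ge r_j-1$, and Eq.~\ref{eq:unif} gives
\[
V(n^{-1/2},z,r)\le V(n^{-1/2},z,r')\le\rho(z)^C(1+r)^\nu v_j.
\]
Using $r_j\le\rho(z)^{\nu_0}$, we get
\[
I_n(z)\le\rho(z)^C\sum_jv_j\int_{\max(r_j-1,0)}^\infty e^{-r}(1+r)^\nu dr
\le\rho(z)^{C'}\max_je^{-r_j}v_j.
\]
The two bounds show that $|\ln I_n(z)+\Phi_n(z)|\le C\ln\rho(z)$, where
\[
\Phi_n(z)=\min_j\{r_j+\lambda_jL-(m_j-1)\ell\}.
\]

\medskip\noindent\emph{Separation of the two logarithmic scales.}
Let $j_*$ be the first index with $\lambda_j=\lambda_J$, so that $r_*=r_{j_*}$.
By monotonicity, the points $r=r_j$ do not affect the infima in Eqs.~\ref{eq:A} and \ref{eq:B}. Hence
\begin{align}
\Psi_n(z)=\min_j\{r_j+\lambda_jL\}+\min_{j\ge j_*}\{r_j-r_{j_*}-(m_j-1)\ell\}.\label{eq:Psi}
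\end{align}
In particular, $|\Phi_n-\Psi_n|\le C\ell$ always holds.

If $r_J\le\sqrt L$ and $n$ exceeds a fixed $n_0$, no index $j<j_*$ attains any of these minima.
Then $\Phi_n=\Psi_n$.
If $r_J>\sqrt L$, then $\ell\le2\ln r_J\le2\nu_0\ln\rho(z)$.
If $n\le n_0$, then $\ell$ is bounded.
In every case $|\Phi_n-\Psi_n|\le C\ln\rho(z)$, which proves (ii).

\medskip\noindent\emph{Claims (iii) and (iv).}
If $|z'-z|\le1/(2\rho(z))$, the segment from $z$ to $z'$ avoids $\Sigma$.
It stays in one open cell, and $\rho\le2\rho(z)$ along it.
Eqs.~\ref{eq:rj} and \ref{eq:Psi} give $|\Psi_n(z')-\Psi_n(z)|\le3(2\rho(z))^{\nu_0}|z'-z|$.
This proves (iii) for large $C$.

The vector $\xi/(1+|\xi|)$ has a bounded density on the unit ball. Thus
\[
\Pr(\rho(\xi)>s)\le C\operatorname{vol}\{u:|u|<1,\ \rho(u/(1-|u|))>s\}.
\]
By Lemma \ref{lem:int}, the volume is admissible in $s$.
It tends to zero as $s\to\infty$, because $\Sigma$ has measure zero.
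Each of its terms is $\asymp s^\gamma(\ln s)^k$ with $k\ge0$, so each has $\gamma<0$. This proves (iv).
\eop

\subsection*{Proof of Lemma \ref{lem:av}}
\pf
The case $N=0$ is trivial.
Otherwise, let $u$ be uniform on the unit ball of $R^N$,
and let $\chi$ be an independent chi variable with $N+2$ degrees of freedom.
The density of $\chi u$ at $z$ is proportional to $\int_{|z|}^\infty te^{-t^2/2}dt=e^{-|z|^2/2}$,
so $\chi u$ has the law of $\xi$.
With $\bar g(t)=E[g(tu)]$, we have $\av g(s)=sE[\bar g(\chi/\sqrt s)]$.

By (F3) and the Puiseux expansions, $\bar g(t)=Q(t)+O(t^2)$ as $t\to0+$.
Here $Q$ is a finite linear combination of functions $t^\beta(\ln t)^k$ with rational $\beta\le2$.
Since $\bar g$ is bounded near zero, only $\beta\ge0$ occurs.
The growth bound on $g$ then gives $|\bar g(t)-Q(t)|\le C(t^2+t^3)$ for all $t>0$.
This difference contributes $O(1)$ to $\av g(s)$ for $s\ge1$.
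The function $t^\beta(\ln t)^k$ contributes
\[
s^{1-\beta/2}E\big[\chi^\beta(\ln\chi-\tfrac12\ln s)^k\big],
\]
which has the required form.
\eop

\subsection*{A Bound for the Empirical Process}
The next lemma uses the division argument behind Watanabe's standard form of the likelihood ratio \cite[Chapter 6]{W09}.
We apply it to the second moment instead of the divergence.
\begin{lemma}
\label{lem:emp}
Let $g(\omega,\cdot)$ be real on $\Omega_\alpha$ and holomorphic on a fixed complex neighborhood of it,
with $\sup|g|\in L^4(q)$ there. Put $\sigma(w)=E[g(\omega,w)^2]^{1/2}$.
There are $S\in L^4(q)$ and random variables $S_n$ with $\sup_nE[S_n^2]<\infty$
such that, almost surely, for all $w\in\Omega_\alpha$,
\[
|g(\omega,w)|\le S(\omega)\sigma(w),\qquad
\Big|\sum_{i=1}^n\{g(\omega_i,w)-E[g(\omega,w)]\}\Big|\le\sqrt n\,S_n\sigma(w).
\]
\end{lemma}
\pf
By (F4) and compactness, $\Omega_\alpha$ is covered by finitely many analytic images $w=w(u)$ of cubes centered at $0$.
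On each cube, $\sigma^2$ is either zero or $\asymp u^{2k}$ for a multi-index $k$.
We take the cubes so small that $g(\omega,w(u))$ is holomorphic on a larger polydisc, with its supremum in $L^4(q)$.

If $\sigma=0$ on a cube, then $g$ vanishes there almost surely.
Otherwise $E[g^2]\le Cu_i^{2k_i}$ for each $i$.
Fatou's lemma and induction on $j<k_i$ show that $\partial^jg/\partial u_i^j$ vanishes almost surely
at each point of the cube with $u_i=0$.
By passing through a countable dense set, it almost surely vanishes on the whole hyperplane.

Therefore $g=u^ka(\omega,u)$ with $a$ holomorphic.
By the maximum principle, $\sup|a|\in L^4(q)$ on a polydisc that contains the cube in its interior.
This gives $S$.
The function $n^{-1/2}\sum_i\{a(\omega_i,u)-E[a(\omega,u)]\}$ is holomorphic,
and its second moment is bounded uniformly in $n$ and $u$.
By the mean value inequality, its squared supremum on the cube is at most a constant times
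the integral of its squared modulus over the polydisc.
This gives $S_n$.
\eop

\subsection*{Proof of Lemma \ref{lem:cond}}
\pf
(i) Since $E[e^{-f}]\le1$, we have $H\ge E[e^{-f}-1+f]$.
In particular, $f(\cdot,w_\alpha)=0$ almost surely.
Lemma \ref{lem:emp} does not use (B3), and with $g=f$ it gives $E[f^4]\le C\sigma^4$.
By the Paley-Zygmund inequality, $\Pr(|f|\ge\sigma/2)\ge c$.
Since $\sigma$ is bounded, $e^{-f}-1+f\ge c\sigma^2$ on this event.
Thus $\Delta=H\ge c\sigma^2$, which is (a).

(ii) The {\L}ojasiewicz inequality gives $|w-w_\alpha|^k\le C\Delta(w)$ near $w_\alpha$ in $W$, for some integer $k$.
Let $\mathcal T_\alpha$ be spanned by the Taylor coefficients of $f$ at $w_\alpha$ of orders less than $k$.
By Cauchy's estimates, they lie in $L^4(q)$, and the remainder has $L^2$ norm $O(|w-w_\alpha|^k)$. This is (b).

(iii) Condition (b) holds with distance zero.

In the finite case, $f\ge\ln q(\omega)$, and $p(\omega|w)>0$ on $W^0$ whenever $q(\omega)>0$.
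This gives (B2), and (iii) gives (B3).
\eop

\subsection*{Proof of Lemma \ref{lem:red}}
\pf
Define
\[
\Lambda(w)=nH^0-\sum_{i=1}^nf(\omega_i,w),\qquad
\tilde\Lambda(w)=\sqrt n\,\xi_n\cdot\theta(w)-n\Delta(w).
\]
Let $Z_O$ and $\tilde Z_O$ be the integrals of $e^\Lambda\varphi$ and $e^{\tilde\Lambda}\varphi$ over a set $O$. Then
\[
F_n=nH^0-\ln Z_W,\qquad\ln\tilde Z_\Omega=nM(\xi_n/\sqrt n)+\ln I_n(\xi_n).
\]
Also $|\ln(Z_\Omega/\tilde Z_\Omega)|\le\sum_\alpha|\ln(Z_{\Omega_\alpha}/\tilde Z_{\Omega_\alpha})|$.
It is thus enough to bound the mean of $\ln(Z_W/Z_\Omega)$ and the mean of each summand.

\medskip\noindent\emph{Outside $\Omega$.}
We use Wald's covering argument \cite{Wald}.
The set $W\setminus\Omega$ lies in the compact set $W'=\{w\in W:\dist(w,W^0)\ge\epsilon\}$,
on which $\Delta\ge3\delta$ for some $\delta>0$.
For $w\in W'$, the functions $\min\{k,\inf_{|w'-w|<1/k}f(\cdot,w')\}$ lie in $L^2(q)$
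and increase to $f(\cdot,w)$ as $k\to\infty$.
By monotone convergence and compactness, there are finitely many $g_1,g_2,\ldots\in L^2(q)$,
with means at least $H^0+2\delta$, such that each $f(\cdot,w)$ with $w\in W'$ is bounded below by one of them.

Let $g_0$ be the prior average of $f(\cdot,w)$ over $\{w\in\Omega:\Delta\le\delta\}$.
Its mean is at most $H^0+\delta$, and Jensen's inequality gives $Z_\Omega\ge c\exp\{nH^0-\sum_ig_0(\omega_i)\}$. Hence
\[
0\le\ln\frac{Z_W}{Z_\Omega}\le C+\sum_{j\ge1}\Big(\sum_{i=1}^n(g_0-g_j)(\omega_i)\Big)_+.
\]
Each inner sum has mean at most $-n\delta$ and variance $O(n)$.
Since $(s-n\delta)_+\le s^2/(4n\delta)$, the right-hand side has a bounded mean.

\medskip\noindent\emph{Inside $\Omega_\alpha$.}
Apply Lemma \ref{lem:emp} to the centered function $g=f-H+T\cdot\theta$.
Since $\tilde\Lambda-\Lambda=\sum_ig(\omega_i,\cdot)$, we obtain
\[
|\Lambda-\tilde\Lambda|\le\sqrt n\,S_n\sigma.
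\]
By Lemmas \ref{lem:int} and \ref{lem:ball}, the prior mass of $\{w\in\Omega_\alpha:\Delta\le s\}$
is $\asymp s^\gamma|\ln s|^k$ as $s\to0$, for some $\gamma$ and $k$.

For type (a), $g=f(\cdot,w)-f(\cdot,w_\alpha)-\Delta(w)$, so $\sigma^2\le C\Delta$.
It follows that $|\Lambda-\tilde\Lambda|\le n\Delta/2+CS_n^2$.
The function $\theta$ is constant on $\Omega_\alpha$, and
$\int_{\Omega_\alpha}e^{-\beta n\Delta}\varphi\,dw\asymp n^{-\gamma}(\ln n)^k$ for $\beta=1/2,1,3/2$.
Therefore $|\ln(Z_{\Omega_\alpha}/\tilde Z_{\Omega_\alpha})|\le C(1+S_n^2)$.

For type (b), $g$ is the residual of $f$ after orthogonal projection onto the span of $1$ and $T$.
This span contains $\mathcal T_\alpha$, so $\sigma\le C\Delta$.
With $S'=C(1+S_n+|\xi_n|)\ge1$, we have
\[
|\Lambda+n\Delta|\le\sqrt nS',\qquad|\tilde\Lambda+n\Delta|\le\sqrt nS',\qquad
|\Lambda-\tilde\Lambda|\le\sqrt nS'\Delta.
\]
Let $O=\{w\in\Omega_\alpha:\Delta\le4S'/\sqrt n\}$.
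Outside $O$, both $\Lambda$ and $\tilde\Lambda$ are at most $-3\sqrt nS'$.
On the subset $\{\Delta\le n^{-1/2}\}$ of $O$, whose prior mass is at least $n^{-\nu}$, both are at least $-2\sqrt nS'$.
So each of the two integrals over $\Omega_\alpha\setminus O$ is at most $n^\nu e^{-\sqrt n}$ times the corresponding integral over $O$.
On $O$, we have $|\Lambda-\tilde\Lambda|\le4S'^2$.
Therefore $|\ln(Z_{\Omega_\alpha}/\tilde Z_{\Omega_\alpha})|\le4S'^2+C$.

In both cases the bound has a mean that is bounded in $n$.
\eop

\section*{Appendix C.}
\subsection*{Proof of Theorem \ref{th:mix}}
\pf
Up to a constant, $-\ln p(x|w)=(x-w)^2/2-\ln\cosh(b(x-w))$.
This is holomorphic for $|\operatorname{Im}w|<\pi/(4b)$, and it is $O(1+x^2)$ for bounded $w$.
So (B2) holds for the incomplete data.
For the complete data, $f$ is quadratic in $w$ and $\Delta_{XY}=(w+b)^2/2$.

A nondegenerate interior minimum has type (a).
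If all minima are of this kind, then $M(z)=\max_\alpha z\cdot\theta(w_\alpha)$ and $(\lambda,m)=(1/2,1)$ everywhere.
In particular, $F_{XY}(n)=nH^0_{XY}+\frac12\ln n+O(1)$.

Let $k(x)=\cosh^{-2}(bx)$. The function $H_X$ is even, and
\begin{align*}
H_X'(w)&=w+bE[\tanh(b(x-w))],\qquad H_X''(w)=1-b^2E[k(x-w)],\\
H_X'''(w)&=-b^2\int_0^\infty k'(s)\{q(w-s)-q(w+s)\}ds.
\end{align*}
Both $k$ and $q$ are even and strictly decreasing on $(0,\infty)$.
Hence $H_X'''(w)>0$ for $w>0$, and $H_X^{(4)}(0)=2b^2\int_0^\infty k'q'\,ds>0$.
Also $H_X'(b)>0$, and $H_X''(0)$ increases strictly from $1-b^2$ to $1$ as $\sigma$ goes from $0$ to $\infty$.

If $\sigma>\sigma_c$, the only minimum is $0$, and it is nondegenerate. Thus $\av{M_X}=0$.
If $\sigma<\sigma_c$, there are exactly two minima $\pm w_0$, with $0<w_0<b$.
They are nondegenerate and give different densities.
Thus $\av{M_X}(n)=c\sqrt n$, where $c=|\theta(w_0)-\theta(-w_0)|/\sqrt{2\pi}>0$.
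In both cases the terms $\frac12\ln n$ cancel in Eq.~\ref{eq:DFF}.

Now let $\sigma=\sigma_c$. The only minimum is $0$, and it has type (b) by the proof of Lemma \ref{lem:cond}.
Choose an analytic coordinate $v=\kappa^{1/4}w+O(w^2)$ with $\Delta_X=v^4$, and write
\[
\theta=\theta_0+\theta_1v+\theta_2v^2+O(|v|^3).
\]
By (b), the score $\partial_wf(x,0)=b\tanh bx-x$ lies in the span of $T$. So $|\theta_1|^2=J\kappa^{-1/2}$.

Put $a_i=z\cdot\theta_i$, and let $v_1$ be the real solution of $4v_1^3=a_1$. The identity
\[
a_1v-v^4=3v_1^4-(v^2-v_1^2)^2-2v_1^2(v-v_1)^2
\]
shows that $a_1v+a_2v^2-v^4$ is at most $3v_1^4+a_2v_1^2+a_2^2/4$, and equals $3v_1^4+a_2v_1^2$ at $v_1$.
For small $z$, the point $v_1$ lies in $\Omega$.
Both $v_1$ and any maximizer in the definition of $M$ satisfy $|v|^3\le C|z|$,
so the cubic remainder contributes $O(|z|^2)$ at these points. Therefore
\[
M(z)=a_0+3|a_1/4|^{4/3}+a_2|a_1/4|^{2/3}+O(|z|^2).
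\]
This also holds when $z$ is not small, because every term is then $O(|z|^2)$.
The first and third terms are odd in $z$.
The absolute moment of order $4/3$ of a standard normal variable is $2^{2/3}\Gamma(7/6)/\sqrt\pi$. Hence
\[
\av{M_X}(n)=\frac{3\Gamma(7/6)}{4\sqrt\pi}\Big(\frac{J^2}{\kappa}\Big)^{1/3}n^{1/3}+O(1).
\]

Finally, fix $r>0$ and $z$ with $a_1\ne0$, and put $v=t^{1/3}u$.
On the set $\{G(tz,\cdot)\le rt^2\}$ we have $v^4\le Ct|v|+rt^2$, so $u$ is bounded. As $t\to0$,
\[
tz\cdot(\theta-\theta_0)-\Delta_X=t^{4/3}\{a_1u-u^4+o(1)\},
\]
where the remainder is small in $C^2$ on bounded sets.
The limit has a unique maximum, which is nondegenerate.
The set therefore has length $\asymp t^{1/3}$ in $u$, and length $\asymp t^{2/3}=n^{-1/3}$ in $v$.
Thus $A_X=1/3$ and $B_X=0$ almost everywhere, and Theorem \ref{th:main} gives the result.
\eop

\subsection*{Proof of Theorem \ref{th:slow}}
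\pf
We also allow $a=0$, which will give the term $\ln s_n$.
Let $\gamma=1/(1-a)$, and choose integers $0<i<j$ with $2i/(j-i)=\gamma$.

\medskip\noindent\emph{The model.}
Let $W=Q_1\cup Q_2$, where $Q_1=[0,1]^2$ and $Q_2=[2,3]\times[0,1]$. For $w=(u,v)$, define
\begin{align*}
&\text{on }Q_1: & \theta&=(-u^j,\ u^iv^{j-i}), & \Delta&=v^{2j},\\
&\text{on }Q_2: & \theta&=(0,0), &
\Delta&=\begin{cases}v^{2j}&\text{if }s_n=\ln n,\\ (u-2)^jv^j&\text{if }s_n=\ln\ln n.\end{cases}
\end{align*}
The observable takes values in $\{-1,1\}^2\cup\{*\}$. Put
\[
p(x|w)=\tfrac14\exp\{-3-\Delta(w)+x\cdot\theta(w)\}\qquad(x\in\{-1,1\}^2),
\]
and give the remaining positive mass to $*$.
Let $p(x,y|w)=p(y|w)p(x|w)$, where $p(y=1|w)$ is $1$ on $Q_1$ and $1/2$ on $Q_2$.
The true distribution has $y=1$ and $x$ uniform on $\{-1,1\}^2$.

Then $f_X=3+\Delta-x\cdot\theta$.
The function $f_{XY}$ equals $f_X$ on $Q_1$ and $f_X+\ln2$ on $Q_2$. Hence $D_\infty=0$.
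All components have type (b) with $T(x)=x$, and the above $\theta$ agrees with that of Section \ref{sec:main}.
The set $\Omega_X$ meets both squares, while $\Omega_{XY}=\Omega_X\cap Q_1$.
The maximum of $z\cdot\theta-\Delta$ is zero on $\Omega_X\cap Q_2$ and nonnegative on $\Omega_{XY}$. So $M_X=M_{XY}$.

\medskip\noindent\emph{The exponents.}
If $z_1<0$, the point $(1,0)$ shows that $M(tz)\ge t|z_1|$.
Then $Q_2$ does not contribute to $V_X(t,z,r)$ for small $t$, and the exponents for $X$ and $XY$ agree.

Let $z_1>0$. On $Q_1$, replacing $(u,v)$ by $t^{1/j}(u,v)$ turns $t^{-2}(tz\cdot\theta-\Delta)$ into
\[
-z_1u^j+z_2u^iv^{j-i}-v^{2j}.
\]
This does not depend on $t$, and by Young's inequality it tends to $-\infty$ at infinity in the quadrant $u,v\ge0$.
Maximizing first over $u/v$ and then over $v$, we find that its maximum is
\[
R(z)=\kappa_0\,(z_2)_+^{\gamma+2}z_1^{-\gamma},\qquad
\kappa_0=\frac14\Big(1-\frac ij\Big)^2\Big(\frac ij\Big)^\gamma.
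\]
Thus $M(tz)=t^2R(z)$ for small $t$, and the contribution of $Q_1$ to $V$ is $\asymp n^{-1/j}$ for every $r>0$.

The square $Q_2$ contributes the prior mass of $\{n\Delta\le r-R(z)\}$, which is zero for $r\le R(z)$.
For $r>R(z)$, it is $\asymp n^{-1/(2j)}$ if $s_n=\ln n$, and $\asymp n^{-1/j}\ln n$ if $s_n=\ln\ln n$.

\medskip\noindent\emph{The error.}
Put $h_n=(\ln n)/(2j)$ in the first case and $h_n=\ln\ln n$ in the second.
By Eqs.~\ref{eq:A} and \ref{eq:B}, the value of $\Psi_n(z)$ for $XY$ exceeds that for $X$
by $h_n-\min\{h_n,R(z)\}$ when $z_1>0$. The two values are equal when $z_1<0$.
Write $\xi=(\xi^{(1)},\xi^{(2)})$. Theorem \ref{th:main} gives
\[
nD(n)=\frac{h_n}2-\int_0^{h_n}\Pr\big(\xi^{(1)}>0,\ R(\xi)>s\big)ds+O(1).
\]
The event in the integral is $0<\xi^{(1)}<\{\kappa_0(\xi^{(2)})_+^{\gamma+2}/s\}^{1/\gamma}$. Its probability is
\[
c_0s^{-1/\gamma}+O(s^{-3/\gamma}),\qquad
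c_0=\frac{\kappa_0^{1/\gamma}}{\sqrt{2\pi}}E\big[(\xi^{(2)})_+^{1+2/\gamma}\big]>0.
\]
Since $1-1/\gamma=a$, the integral is $(c_0/a+o(1))h_n^a$ for $a>0$, and $c_0\ln h_n+O(1)$ for $a=0$.
This proves the general statement.

For $(i,j)=(1,2)$, we have $\gamma=2$, $\kappa_0=1/64$ and $c_0=1/(16\sqrt{2\pi})$.
The integral is then $2c_0\sqrt{h_n}+O(1)$, and $h_n=(\ln n)/4$ gives Eq.~\ref{eq:sqrt}.
\eop

\end{document}
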